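# Self-normalized concentration is governed by the Littlestone dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence ellipsoids for adaptive linear and kernel regression are usually calibrated by the information gain. This is sometimes sharp and sometimes too large by a logarithm of the sample size. We show that a classical quantity from online classification decides which case occurs. For every bounded set of covariates in a Hilbert space, the smallest valid squared radius equals the Littlestone dimension of large-margin halfspaces on that set, up to universal constants and the cube of an iterated logarithm. The upper bound extends to Bernstein noise and to noise with only a finite variance. For continuous normalized kernels on connected domains we prove a spectral lower bound, which shows that the information gain is sharp for the squared exponential kernel.

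## 1 Introduction

Suppose that covariates $X_t$ are chosen sequentially from a subset $\mathcal X$ of the unit ball of a Hilbert space, and that $\epsilon_t$ is centered noise. The error of ridge regression is controlled by

$$Z_t=\|(\rho I+V_t)^{-1/2}M_t\|,\qquad V_t=\sum_{i\le t}X_iX_i^T,\qquad M_t=\sum_{i\le t}X_i\epsilon_i .$$

For 1-sub-Gaussian noise, with probability at least $1-\delta$,

$$\max_{t\le n}Z_t^2\le 2\gamma_n+2\log(1/\delta),\qquad \gamma_n=\sup_{X_1,\dots,X_n\in\mathcal X}\tfrac12\log\det(I+V_n/\rho) \tag{1}$$

(Abbasi-Yadkori et al., 2011; Abbasi-Yadkori, 2013). The quantity $\gamma_n$ is the maximal information gain.

Martinez-Taboada, Gonzalez and Ramdas (2025) obtained Bernstein and Bennett inequalities with the same dependence on $\gamma_n$. They observed that their squared radius is too large by a logarithmic factor when all covariates are parallel, and asked whether another construction avoids this loss. It cannot be avoided in general (Lattimore, 2023), so the answer must depend on $\mathcal X$. We therefore ask: *given $\mathcal X$, what is the smallest radius that is valid for every adaptive design?*

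The answer comes from a problem with no noise and no least squares. An adversary presents points of $\mathcal X$, labelled by an unknown homogeneous halfspace with margin $\sqrt{\rho/n}$, and a learner predicts each label. Let $L$ be the number of mistakes that the best deterministic learner can be forced to make. This is the Littlestone dimension. We prove that, at constant confidence and whenever $L\ge1$, the optimal radius $\beta_n$ satisfies

$$cL\le\beta_n^2\le CL\,(\log\log n)^3 .$$

The constants depend neither on $\mathcal X$ nor on the dimension, which may be infinite. At least one factor of $\log\log n$ is needed, even when $\mathcal X$ is a single point.

**Related work.** Dimension-free inequalities beyond sub-Gaussianity were also developed by Akhavan et al. (2025), Metelli et al. (2025) and Janz (2026). Their radii involve a log-determinant. Whitehouse et al. (2023) and Janz (2026) obtain iterated logarithms in finite dimension, at a price that depends on the conditioning of $V_t$. The lower bounds of Lattimore (2023), Chen et al. (2026) and Hu and Simchi-Levi (2026) concern unrestricted or specially constructed covariates. Appendix B contains further discussion and the sources of our tools.

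**Main contributions and techniques.** The upper bound is the harder direction. The mistake bound sees only the signs of linear functionals, whereas $Z_t$ depends on their magnitudes at all scales. We prove a structure theorem which says that few mistakes force few patterns of magnitudes (Theorem 2). Its main ingredient shows that many separated, robustly independent directions always produce a deep mistake tree, with no loss in the dimension (Proposition 1). The structure theorem supplies the prior for a mixture supermartingale, and it makes no reference to the noise. This yields sub-Gaussian, Bernstein and finite-variance inequalities together (Theorem 3). For the lower bound, we turn any mistake tree into a sampling policy.

## 2 Preliminaries

### 2.1 Notation

Throughout, $H$ is a separable real Hilbert space, $T^*$ is the adjoint of $T$, and a contraction is an operator of norm at most one. The letters $c,C$ denote positive universal constants whose values may change.

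### 2.2 Mistake trees

A *mistake tree* of depth $q$ over $\mathcal X$ assigns a point $x_i(s)\in\mathcal X$ to every $s\in\{\pm1\}^q$ and $i\le q$, depending only on $s_1,\dots,s_{i-1}$. It is *$\kappa$-shattered* if for every $s$ there is a $\theta_s$ with

$$\|\theta_s\|\le1,\qquad s_i\langle\theta_s,x_i(s)\rangle\ge\kappa\quad\text{for all } i\le q .$$

The *Littlestone dimension* $L(\mathcal X,\kappa)$ is the largest depth of such a tree. It equals the optimal deterministic mistake bound at margin $\kappa$ (Littlestone, 1988; Alon et al., 2021). It is at most $\kappa^{-2}$ for subsets of the unit ball. For $\kappa\le1$ we put

$$\iota(\kappa)=\log\log(16/\kappa)\ge1 .$$

### 2.3 Nearly orthogonal subfamilies

Unit vectors $c_1,\dots,c_k$ form a *Riesz family* if $\frac12\|a\|\le\|\sum_i a_ic_i\|\le2\|a\|$ for all $a\in\mathbb R^k$. The following is a quantitative consequence of the Kadison–Singer theorem (Marcus et al., 2015; Bownik et al., 2019, Section 6).

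**Fact 1.** *A finite sequence of unit vectors with $\sum_i n_in_i^T\preceq bI$ can be partitioned into at most $Cb$ Riesz families.*

We use it in weighted form. If $\sum_i p_in_in_i^T\preceq I$ and $p_i,h_i\ge0$, then some Riesz subfamily $S$ satisfies

$$\sum_{i\in S}h_i\ge c\sum_i p_ih_i. \tag{2}$$

To see this, repeat each $n_i$ exactly $\lfloor Np_i\rfloor$ times for a large $N$, and take the best part of the partition.

## 3 Problem statement

Fix a nonempty subset $\mathcal X$ of the unit ball of $H$.

**Assumption 1.** There is a filtration $(\mathcal F_t)$ for which $X_t\in\mathcal X$ is predictable, $\epsilon_t$ is adapted, and $\mathbb E_{t-1}\epsilon_t=0$.

**Assumption 2.** For a predictable process $(\sigma_t)$, one of the following holds for all $t$.

- (a) *Sub-Gaussian noise:* $\mathbb E_{t-1}e^{u\epsilon_t}\le e^{u^2\sigma_t^2/2}$ for all $u$. Put $w_t=\sigma_t^2$ and $B=0$.
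- (b) *Finite variance:* $\mathbb E_{t-1}\epsilon_t^2\le\sigma_t^2$. Put $w_t=\sigma_t^2+\epsilon_t^2$ and $B=0$.
- (c) *Bernstein condition:* $\mathbb E_{t-1}|\epsilon_t|^m\le\frac12m!B^{m-2}\sigma_t^2$ for all integers $m\ge2$. Put $w_t=\sigma_t^2$.

The *optimal radius* $\beta_n(\delta)$ is the smallest $\beta$ such that

$$\mathbb P\Big(\max_{t\le n}Z_t>\beta\Big)\le\delta$$

for every process satisfying Assumptions 1 and 2(a) with $\sigma_t=1$. Our aim is to determine it from $\mathcal X$.

## 4 Main results

### 4.1 The optimal radius

**Theorem 1.** *Let $1\le\rho\le n$, $\kappa=\sqrt{\rho/n}$ and $0<\delta\le1/2$. If $L=L(\mathcal X,\kappa)\ge1$, then*

$$c\big(L+\log(1/\delta)\big)\le\beta_n(\delta)^2\le C\big(L\,\iota(\kappa)^3+\log(1/\delta)\big).$$

The condition $L\ge1$ only says that some covariate has norm at least $\kappa$. The lower bound is proved in Appendix A.2, and the upper bound is a case of Theorem 3.

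If $\mathcal X$ is a single unit vector and $\rho=1$, then $L=1$, while $\beta_n(1/2)^2\asymp\log\log n$ by the scalar theory (Darling and Erdős, 1956; Howard et al., 2021). Hence the exponent 3 cannot be lowered below 1.

### 4.2 Gaussian cells

The proof of (1) uses one isotropic Gaussian prior. We will use priors $N(a,TT^*)$ whose standard deviation at each $x\in\mathcal X$ is at most a constant times $|\langle\theta,x\rangle|$, above a fixed floor. Given $\kappa$ and $D$, define the *cell* $\mathcal C(a,T,R,b)$ as the set of $\theta$ such that

$$\|\theta\|^2\le D,\qquad\|T^{-1}(\theta-a)\|^2\le b,\qquad \|T^*x\|\le R\max\{|\langle\theta,x\rangle|,\kappa\sqrt D\}\quad\forall x\in\mathcal X .$$

Here $a\in H$ and $T$ is an invertible contraction.

**Theorem 2.** *There is a universal $C_0\ge1$ with the following property. Let $\kappa\le1$, $L=L(\mathcal X,\kappa)$ and $D\ge C_0(1+L)$. For every probability measure $\nu$ on $\{\|\theta\|^2\le D\}$ there are $a$ and $T$ such that*

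$$\nu\big(\mathcal C(a,T,C,2D)\big)\ge\exp\big(-CL\,\iota(\kappa)^3-4D\big).$$

The proof is in Appendices A.1, A.3 and A.4. The whole ball is a cell with $R=1/\kappa$, and we reduce $R$ to $R^{1-c}$ repeatedly. Each reduction identifies the directions in which $\theta$ nearly vanishes, and then the position of $\theta$ along them. If either step required too many bits, we could build a mistake tree deeper than $L$.

### 4.3 Concentration inequalities

**Theorem 3.** *Let Assumptions 1 and 2 hold, and put $U_t=\sum_{i\le t}w_iX_iX_i^T$. Fix $0<\rho\le W$ and $\delta\in(0,1)$, and let*

$$\kappa=\sqrt{\rho/W},\qquad D=C_0\big(L(\mathcal X,\kappa)\,\iota(\kappa)^3+\log(e/\delta)\big).$$

*With probability at least $1-\delta$, for all $t$ such that $\sum_{i\le t}w_i\le W$,*

$$\|(\rho I+U_t)^{-1/2}M_t\|\le C\Big(\sqrt D+\frac{BD}{\sqrt\rho}\Big).$$

*Proof.* Multiplying $\rho$ and $W$ by $\lambda\ge1$ preserves $\kappa$ and reduces the left side by a factor of at most $\sqrt\lambda$. It therefore suffices to prove the bound $A\sqrt D$, with $A$ universal, when $\rho\ge(32B)^2D$. After rescaling the noise we may take $\rho=1$.

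Let $\tau$ be the first time within the budget at which this bound fails, and suppose that $\mathbb P(\tau<\infty)>0$. On this event, a multiple $\theta$ of $(I+U_\tau)^{-1}M_\tau$ satisfies

$$\|\theta\|^2+\langle\theta,U_\tau\theta\rangle=D,\qquad\langle\theta,M_\tau\rangle>AD .$$

Apply Theorem 2 to the conditional law of $\theta$. It gives a deterministic pair $(a,T)$. Put $s_t=\|T^*X_t\|\le1$. When $\theta$ lies in the cell,

$$\sum_{t\le\tau}w_ts_t^2\le C\big(\langle\theta,U_\tau\theta\rangle+\kappa^2DW\big)\le CD. \tag{3}$$

We claim that there are functions $f_t$ such that $\mathbb E_{t-1}e^{f_t(u)}\le1$ for all predictable $u$, and

$$\mathbb E_\zeta f_t(u+s\zeta)\ge u\epsilon_t/3-44w_t(u^2+s_t^2)\qquad\text{for }|u|\le\tfrac1{16B},\ \ 0\le s\le s_t. \tag{4}$$

Here $\zeta$ is an independent standard normal and $1/0=\infty$. In cases (a) and (b), take $f_t(u)=u\epsilon_t/3-w_tu^2/18$. For (b), the first property follows from $e^{x-x^2/2}\le1+x+x^2/2$.

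In case (c), let $\chi(x)=\min\{x^2,|x|\}$ and $\bar u=\min\{|u|,1/(16B)\}$, and take

$$f_t(u)=\tfrac13\big[u\epsilon_t-\chi(u\epsilon_t)+8\chi(\bar u\epsilon_t)+8\chi(s_t\epsilon_t)\big]-22\sigma_t^2(u^2+s_t^2).$$

The first property follows from Hölder's inequality and the bounds

$$e^{x-\chi(x)}\le1+x+x^2,\qquad e^{8\chi(x)}\le1+8x^2e^{8|x|},\qquad \mathbb E_{t-1}\big[\epsilon_t^2e^{|\epsilon_t|/(2B)}\big]\le8\sigma_t^2 .$$

Property (4) follows from

$$\mathbb E_\zeta\chi((u+s\zeta)\epsilon_t)\le4\chi(u\epsilon_t)+8\chi(s_t\epsilon_t),\qquad \mathbb E_\zeta\chi(\overline{u+s\zeta}\,\epsilon_t)\ge\tfrac12\chi(u\epsilon_t).$$

Let $\Pi_p$ be finite-rank orthogonal projections increasing to $I$, and let $g$ be standard Gaussian on the range of $\Pi_p$. Then

$$\Phi_t^{(p)}=\mathbb E_g\exp\sum_{i\le t}f_i(\langle a+Tg,X_i\rangle)$$

is a nonnegative supermartingale starting at one. Suppose that $\theta$ lies in the cell, and put $\xi=T^{-1}(\theta-a)$. Shift $g$ by $\Pi_p\xi$ and apply Jensen's inequality. Since $a+T\Pi_p\xi\to\theta$ and $|\langle\theta,X_i\rangle|\le\sqrt D\le1/(32B)$, inequalities (3) and (4) give

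$$\liminf_p\log\Phi_\tau^{(p)}\ge\tfrac13\langle\theta,M_\tau\rangle-CD-\tfrac12\|\xi\|^2\ge(A/3-C)D .$$

The cell has conditional probability at least $e^{-CD}$. Optional stopping and Fatou's lemma now give $\mathbb P(\tau<\infty)\le e^{-(A/3-C)D}$. This is at most $e^{-D}\le\delta$ for large $A$. ∎

A union bound over $W=2^j\rho$, $j\ge0$, at levels $\delta/((j+1)(j+2))$, removes the budget.

**Corollary 1.** *Let $\kappa_t^2=\rho/(\rho+2\sum_{i\le t}w_i)$. With probability at least $1-\delta$, the inequality of Theorem 3 holds for all $t\ge1$, with $D$ replaced by $(1+L(\mathcal X,\kappa_t))\,\iota(\kappa_t)^3+\log(1/\delta)$.*

### 4.4 When the logarithm is necessary

A continuous kernel with unit diagonal on a connected domain has a connected feature set in the unit sphere. For such sets, the spectrum gives a lower bound with no iterated-logarithmic loss.

**Theorem 4.** *Let $\mathcal X$ be a connected subset of the unit sphere. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\int xx^T\,dP(x)$, for any probability measure $P$ on $\mathcal X$. For $\kappa\le1$,*

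$$L(\mathcal X,\kappa)\ge c\sup_{j\ge2}\ j\log(1+\mu_j/\kappa^2).$$

The proof is in Appendix A.5.

### 4.5 Comparison to existing work

Theorem 1 and (1) imply $L\le C(1+\gamma_n)$. Our squared radius therefore exceeds (1) by a factor of at most $C\iota^3$, and it can be smaller by nearly $\log n$.

Under the Bernstein condition with constant $\sigma$, Theorem 3 with ridge $\sigma^2\rho$ and budget $\sigma^2n$ gives

$$\max_{t\le n}Z_t\le C\big(\sigma\sqrt D+BD/\sqrt\rho\big),\qquad D\asymp L\iota^3+\log(e/\delta), \tag{5}$$

at $\kappa=\sqrt{\rho/n}$. The leading term in Martinez-Taboada et al. (2025) has order $\sigma\sqrt{\gamma_n\log(1/\delta)}$. Their second term, $B\log(2/\delta)$, can be smaller than ours.

For bounded increments, the Bernstein inequality of Janz (2026) has the same form as Theorem 3, with $\frac12\log\det(I+U_t/\rho)$ in place of $L\iota^3$. It has small explicit constants and covers more general increments.

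## 5 Applications to online linear regression

### 5.1 Confidence ellipsoids and bandits

Let $Y_t=\langle\theta^*,X_t\rangle+\epsilon_t$, and let $\hat\theta_t$ be the ridge estimator. The usual decomposition gives

$$\|(\rho I+V_t)^{1/2}(\hat\theta_t-\theta^*)\|\le Z_t+\sqrt\rho\,\|\theta^*\|,$$

with equality when $\theta^*=0$. Theorem 1 thus determines the stochastic part of the smallest valid ridge ellipsoid, up to iterated logarithms.

If $\|\theta^*\|\le1$ and $\rho\ge1$, inserting (5) into the analysis of optimistic linear bandits (Abbasi-Yadkori et al., 2011) gives regret at most

$$C\big(\sigma\sqrt D+BD/\sqrt\rho+\sqrt\rho\big)\sqrt{n\gamma_n}$$

with probability at least $1-\delta$.

### 5.2 Examples

In these examples $\rho=1$ and $\delta=1/2$.

**The squared exponential kernel.** Take the domain $[0,1]^p$ and length scale $l$, and let constants depend on both. The functions $u^\alpha e^{-\|u\|^2/(2l^2)}/(l^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of the RKHS. Truncation at degree $q=C\log n/\log\log n$ writes every kernel matrix as one of rank $O(q^p)$ plus a positive matrix of trace at most one. Hence $\gamma_n\lesssim q^p\log n$, and $\mathbb EZ_n^2\lesssim q^p$ for every fixed design.

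The $q\times q$ Hilbert matrix has smallest eigenvalue at least $e^{-Cq}$. Applying the min–max principle to the basis functions with all $\alpha_i<q$ gives $\mu_{q^p}\ge e^{-Cq\log q}$ for the uniform measure. Taking $q=c\log n/\log\log n$ in Theorem 4, we obtain

$$\beta_n^2\asymp\gamma_n\asymp\frac{(\log n)^{p+1}}{(\log\log n)^p}.$$

Adaptivity costs a full factor of $\log n$ for this kernel.

**A kernel on the Cantor set.** For $u\in\{0,1\}^{\mathbb N}$ let $x_u=\sum_{i\ge0}a_ie_{u_1\cdots u_i}$. Here the vectors $e$ are orthonormal, $a_i\propto\exp(-2^i)$, and $\|x_u\|=1$. Sampling equally from $2^i\asymp\frac14\log n$ cylinders shows that $\gamma_n\gtrsim\log^2n$.

Two nodes on one path of a $\kappa$-shattered tree are at least $2\kappa$ apart, so $L\lesssim\log n$. Hence $\beta_n^2\lesssim\log n\,(\log\log n)^3$, and here the extra logarithm can be replaced by iterated ones.

**Pairwise comparisons.** Let $\mathcal X$ consist of the vectors $(e_u-e_v)/\sqrt2$ for the edges $uv$ of a finite graph. Distinct leaves of a shattered tree yield distinct acyclic orientations, and an acyclic orientation is determined by its out-degrees. Therefore

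$$\beta_n^2\lesssim(\log\log n)^3\sum_u\log(1+\deg u).$$

## 6 Conclusion

Up to iterated logarithms, the squared radius of an adaptive confidence ellipsoid is the optimal mistake bound for large-margin classification on the same covariates. This holds for every bounded set, with dimension-free constants. It identifies the sets on which the logarithmic loss in the information gain can be reduced to iterated logarithms. The best exponent of $\iota$ in Theorem 1 lies between 1 and 3, and we have not determined it.

## A Proofs

Write $d(z,z')$ for the sine of the angle between the lines through $z$ and $z'$. This is a metric on lines. An injective linear map with condition number $b$ changes it by a factor of at most $b$.

We often use the following rule. If $\mathcal Z\subset\{aTy:y\in\mathcal Y,\ |a|\le a_0\}$, then

$$L\big(\mathcal Y,\kappa/(a_0\|T\|)\big)\ge L(\mathcal Z,\kappa). \tag{6}$$

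Indeed, replace each $\theta_s$ by $T^*\theta_s/\|T\|$, and swap the two subtrees at each node with $a<0$.

### A.1 Three ways to obtain mistake trees

A partial classifier is a map $\psi:\mathcal Z\to\{-1,0,1\}$. The Littlestone dimension of a family of such maps is defined by requiring $\psi_s(x_i(s))=s_i$. For $L(\mathcal Z,\kappa)$, the family is $\operatorname{sign}\langle\theta,z\rangle\,1\{|\langle\theta,z\rangle|\ge\kappa\}$ with $\|\theta\|\le1$.

**Lemma 1 (noisy trees).** *Let $\Psi$ be a nonempty family of partial classifiers on a finite set, with Littlestone dimension $l$. In each of finitely many rounds, we predictably either pass or query a point $z_i$. A query returns a conditionally uniform sign $s_i$. Let $N$ be the number of queries and let $\psi\in\Psi$ be random, with arbitrary dependence on the experiment. If*

$$\mathbb E\#\{i:\psi(z_i)=s_i\}\ge(\tfrac12+a)\,\mathbb EN,\qquad 0<a\le\tfrac12,$$

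*then $l\log(4/a^2)\ge a^2\,\mathbb EN/2$.*

*Proof.* For every nonempty subfamily and every $z$, there is a label $y$ such that restricting to $\psi(z)=-y$ lowers the dimension. Here the empty family has dimension $-1$.

An expert maintains a subfamily, initially $\Psi$. At each query, with probability $1-p$ it predicts $y$ and does nothing else. With probability $p$ it predicts $-y$ and makes the restriction. If its subfamily is empty, it predicts $1$. Call its predictions $\hat y_i$.

For each $\psi$, restricting exactly when $\psi(z_i)=-y$ uses at most $l$ restrictions and reproduces all nonzero values $\psi(z_i)$. This pattern has probability at least $p^l(1-p)^N$.

The average of $\prod_i(1+as_i\hat y_i)$ over the expert's randomness has mean one. Jensen's inequality and $\log(1\pm a)\ge\pm a-a^2$ give

$$0\ge-l\log(1/p)+(2a^2-a^2-2p)\,\mathbb EN .$$

Take $p=a^2/4$. ∎

**Lemma 2 (parallel search).** *Let $|\mathcal Z_i|=2^{h_i}$ for $i\le k$, let $\phi,f_1,\dots,f_k$ be vectors, and let $0<\Delta\le1$. Suppose that:*

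- *on each $\mathcal Z_i$, the values $\langle\phi,z\rangle$ lie in $[-1,1]$ and are $\Delta$-separated;*
- *$\sum_j(\langle f_j,z\rangle-1\{j=i\})^2\le(\Delta/16)^2$ for $z\in\mathcal Z_i$;*
- *$\|\phi+\sum_jt_jf_j\|\le b$ whenever all $|t_j|\le2$.*

*Then $L(\bigcup_i\mathcal Z_i,\Delta/(4b))\ge c\sum_ih_i$.*

*Proof.* Independently choose uniform points $z_i^*\in\mathcal Z_i$ and uniform signs $\omega_i$. Put

$$t_i=\langle\phi,z_i^*\rangle+\Delta/2,\qquad\theta=\phi-\sum_i\omega_it_if_i .$$

Reveal $\omega$. For each $i$ with $\omega_i=1$, locate $z_i^*$ by binary search, using the signs of $\langle\phi,z\rangle-t_i$ for $z\in\mathcal Z_i$. This produces $h_i$ uniform signs, and each of these differences has absolute value at least $\Delta/2$.

At a queried point, $\langle\theta,z\rangle$ differs from $\langle\phi,z\rangle-t_i$ by $\sum_j\omega_jt_j(\langle f_j,z\rangle-1\{j=i\})$. Given all $z_j^*$ and $\omega_i=1$, this error has second moment at most $\Delta^2/64$. So with probability at least $3/4$, the vector $\theta$ has the reported sign with margin $\Delta/4$. Apply Lemma 1 to $\theta/b$. ∎

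For the next lemma, let $\mathcal Z$ be finite and let $T$ be a linear map between Euclidean spaces with $\|Tz\|\ge t>0$ on $\mathcal Z$. Put $\hat z=Tz/\|Tz\|$. For a standard Gaussian vector $g$, call $z$ an *$s$-hit* if $|\langle g,\hat z\rangle|\le s$. For $s\le1$, bounds on the Gaussian density give

$$\mathbb P(z\text{ is an $s$-hit})\ge s/3,\qquad \mathbb P(z,z'\text{ are both $s$-hits})\le s\min\{1,s/d(\hat z,\hat z')\}. \tag{7}$$

Let $q(s)$ be the largest number of distinct $s$-hits $z_i$ for which there are orthonormal vectors $f_i$ with $\langle\hat z_i,f_i\rangle\ge1/3$.

**Lemma 3 (Gaussian search).** *If $\Gamma=\sum_{j=1}^h\mathbb Eq(2^{-j})>0$, then*

$$L\Big(\mathcal Z,\ \frac{c\,2^{-h}t}{\|T\|_{\rm HS}}\sqrt{\frac{\Gamma}{h|\mathcal Z|}}\Big)\ge c\Gamma .$$

*Proof.* Let $G=\sum_{i\ge0}2^{-i}g_i$, with independent standard Gaussian vectors $g_i$. At level $j=1,\dots,h$, take for $g$ the sum $\sum_{i<j}2^{-i}g_i$, rescaled to be standard. Choose $z_i,f_i$ attaining $q(2^{-j})$, and answer the query $z_i$ with the sign of $\zeta=\langle g_j,f_i\rangle$. These signs are conditionally uniform, and $\mathbb EN=\Gamma$.

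Given the earlier levels,

$$2^j\langle G,\hat z_i\rangle=a+b\zeta+b'\zeta',\qquad|a|\le2,\quad b\ge\tfrac13,\quad\tfrac12\le b'\le2,$$

where $\zeta'$ is an independent standard normal. Its sign agrees with that of $\zeta$ with probability

$$\tfrac12+\tfrac12\mathbb P(|a+b'\zeta'|<b|\zeta|)\ge\tfrac12+3c_1,$$

for a universal $c_1>0$. Its variance is at least one, so also requiring absolute value at least $c_1$ loses at most $c_1$ in probability.

Put $\theta=T^*G$, so that $\mathbb E\|\theta\|^2\le2\|T\|_{\rm HS}^2$. Replace $\theta$ by zero when $\|\theta\|^2>2\|T\|_{\rm HS}^2h|\mathcal Z|/(c_1\Gamma)$. Since $N\le h|\mathcal Z|$, this loses at most $c_1\Gamma$ agreements in expectation. Normalize $\theta$ and apply Lemma 1 with advantage $c_1$. ∎

### A.2 Proof of the lower bound in Theorem 1

Write $\beta=\beta_n(\delta)$. Repeating a covariate of norm at least $\kappa$ under standard Gaussian noise gives $Z_n\ge|\zeta|/\sqrt2$, with $\zeta$ standard normal. Hence $\beta^2\ge c\log(1/\delta)$, and it remains to prove that $\beta+1\ge c\sqrt L$.

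**Bounding the magnitudes.** Take a $\kappa$-shattered tree of depth $L$ and a uniform path $s$. Then

$$\mathbb E\sum_i|\langle\theta_s,x_i\rangle|\le\mathbb E\Big\|\sum_is_ix_i\Big\|\le\sqrt L .$$

So on average at most $L/4$ of the terms exceed $4/\sqrt L$. Apply Lemma 1 to the classifiers that report a sign only when $\kappa\le|\langle\theta,x\rangle|\le4/\sqrt L$. They shatter a tree of depth $q\ge cL$. After multiplying its vectors by $\sqrt{L/\rho}/8$, and using $\rho\ge1$, we have

$$\rho\|\theta_s\|^2\le L,\qquad\tfrac18\sqrt{L/n}\le s_i\langle\theta_s,x_i(s)\rangle\le\tfrac12 .$$

**The policy.** Draw a hidden uniform path $s$ in this tree, put $\theta=\theta_s$, and start at the root. At the current node $x$, let $m$ and $v$ be the mean and variance of $\langle\theta,x\rangle$ given everything announced so far.

- If $v\ge m^2/100$, play $X_t=x$. Announce a sign $\epsilon_t$ whose mean, given $s$ and the past, is $\langle\theta,x\rangle-m$.
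- Otherwise, announce the next sign of $s$ and move to the corresponding child.

Let $\mathcal F_{t-1}$ contain the announcements made before play $t$. Given $\mathcal F_{t-1}$, the sign $\epsilon_t$ is uniform, so Assumptions 1 and 2(a) hold with $\sigma_t=1$.

Stop when a leaf is reached, when $n$ plays have been made, or when $Z_t>\beta$. Let $\tau$ be the number of plays. Afterwards, use a fixed covariate and fresh signs.

**The size of $Z_\tau$.** As in Martinez-Taboada et al. (2025), the bound $\|(\rho I+V_t)^{-1/2}X_t\|\le1$ gives $Z_t\le Z_{t-1}+1$. Hence $Z_\tau\le\beta+1$. Let $v_t$ be the variance at play $t$, and put $\Gamma=\mathbb E\sum_{t\le\tau}v_t$. By construction,

$$\mathbb E\langle\theta,M_\tau\rangle=\Gamma,\qquad\mathbb E\langle\theta,(\rho I+V_\tau)\theta\rangle\le L+101\Gamma .$$

Thus $\Gamma\le(\beta+1)\sqrt{L+101\Gamma}$, and it suffices to show that $\Gamma\ge cL$.

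Every play has $v\ge(v+m^2)/101\ge cL/n$. This settles the case $\mathbb P(\tau=n)\ge1/4$.

Otherwise a leaf is reached with probability at least $1/4$, because $\beta$ is crossed with probability at most $1/2$. The announcements then carry at least $q(\log2)/4>0.17q$ nats of information about $s$. A play carries at most $v_t$ nats, since a sign of mean $a$ has divergence at most $a^2$ from a uniform sign. By Chebyshev's inequality, an announced sign of $s$ differs from the sign of $m$ with probability at most $0.01$, so it carries at most $0.06$ nats. The chain rule gives $\Gamma\ge0.11q\ge cL$. ∎

### A.3 Separated directions force a deep tree

**Lemma 4 (clusters).** *There is a universal $r_*>0$ such that the following holds for $r\le r_*$. Let $c_1,\dots,c_k$ be a Riesz family. Let $\mathcal Z_i$ consist of $K_i\le K$ unit vectors, at $d$-distance at most $4r$ from $c_i$ and at least $r^{1.1}$ from one another. Then*

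$$L\Big(\bigcup_i\mathcal Z_i,\ (r/K)^C/\sqrt k\Big)\ge c\sum_i\log K_i .$$

*Proof.* Call $\log K_i$ the weight of cluster $i$, and discard clusters of weight zero. We work in the span of all the vectors, which has dimension at most $2Kk$. Put $\tau=(20r)^{1/8}$.

Apply a map with singular values in $[1/2,2]$ that sends the $c_i$ to orthonormal vectors $e_i$, and rescale each point. The points of cluster $i$ become $e_i+u$, with $u\perp e_i$ and $\|u\|\le\tau^8$. For small $r_*$, they are $5\tau^9$-separated in norm.

**Separating centers from offsets.** For $S\subset[k]$, let $P_S$ be the projection that deletes the coordinates $e_j$, $j\in S$. For $i\in S$, put $S'=([k]\setminus S)\cup\{i\}$. Within cluster $i$,

$$\|u-u'\|\le\|P_S(u-u')\|+\|P_{S'}(u-u')\| .$$

Take maximal $\tau^9$-separated subsets of the two projections of the cluster. A point is determined by its pair of nearest neighbors in these subsets. So one of them has at least $\sqrt{K_i}$ elements.

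The map $S\mapsto S'$ is an involution on sets containing $i$. For a uniform $S$, therefore, with probability at least $1/4$ we have $i\in S$ and $P_S$ has this property. Fix $S$ for which such clusters carry a quarter of the weight.

Multiply the range of $P_S$ by $\tau^{-8}$. Here and below, delete the coordinates in $S$ of discarded clusters. By (6), we may now assume that each remaining cluster has $K_i'=\lceil\sqrt{K_i}\rceil$ points of the form

$$(e_i+u,\ y),\qquad u_i=0,\quad\|u\|\le\tau^8,\quad\|y\|\le1,$$

whose $y$-components are $\tau$-separated. We keep whichever of the following two types carries more weight.

**Small clusters, $K_i'\le\tau^{-8}$.** Keep $2^{h_i}\le1/\tau$ points, where $h_i=\lceil(\log_2K_i')/9\rceil$. Let $g$ be standard Gaussian in the $y$-space. For each cluster, a union bound shows that with probability at least $3/4$:

- $\|g\|\le4\sqrt{2Kk}$;
- all the values $\langle g,y\rangle$ lie in $[-4/\tau,4/\tau]$;
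- these values are $\tau^3/4$-separated.

Fix a $g$ that works for three quarters of the weight. Lemma 2 applies with $\phi=(0,\tau g/4)$, $f_j=(e_j,0)$ and $\Delta=\tau^4/16$, and gives the claim.

**Large clusters, $K_i'>\tau^{-8}$.** Let $Y_i$ be the set of $y$-components. Choose $y_i\in Y_i$ and $t_i\in[\tau,2]$ to maximize the number of points of $Y_i$ within distance $t_i$ of $y_i$, divided by $t_i^2$. Keep only those $N_i$ points.

Comparison with radius 2 gives $N_i\ge K_i'\tau^2/4\ge\sqrt{K_i'}$. By maximality, a ball of radius $t\ge\tau$ centered in $Y_i$ contains at most $N_i(t/t_i)^2$ points. Summing over dyadic annuli gives, for the kept points,

$$\sum_{y'\ne y}\frac{t_i}{\|y-y'\|}\le CN_i. \tag{8}$$

For independent uniform signs $\omega_j$, define

$$T(a,y)=\Big((t_ja_j)_j,\ y-\sum_j\omega_ja_jy_j\Big).$$

Then $\|T\|_{\rm HS}^2\le CKk$. If $\omega_i=1$,

$$T(e_i+u,y)=(t_ie_i,\ y-y_i)+T(u,0).$$

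The last term does not involve $\omega_i$ and has mean square at most $5\tau^{16}$. Call the point *good* if this term has norm at most $\tau/4$. With probability at least $1/4$, we have $\omega_i=1$ and at least half of cluster $i$ is good. Fix $\omega$ for which such clusters carry a quarter of the weight, and let $\mathcal Z$ consist of their good points. We keep this $T$ from now on.

For $z\in\mathcal Z$ in cluster $i$, the vector $Tz/t_i$ has $i$th coordinate one and norm at most two. Hence two points of the same cluster satisfy

$$d(\hat z,\hat z')\ge\frac{\|Tz-Tz'\|}{4t_i}\ge\frac{\|y-y'\|}{8t_i}.$$

By (7) and (8), the number of $s$-hits in the cluster has mean at least $sN_i/6$ and second moment at most $sN_i+Cs^2N_i^2$. For $1/N_i\le s\le1$, there is therefore a hit with probability at least $c$.

Choose one hit from each cluster that has one, and take $f_i=(e_i,0)$. With $h=\lceil\log_2K\rceil$, the quantity $\Gamma$ in Lemma 3 is at least $c\sum_i\log N_i$, summed over the retained clusters. This is at least a constant times the original weight, and at least $c|\mathcal Z|/K$. Lemma 3 with $t=\tau$ gives the claim. ∎

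Call a finite set of unit vectors *$\alpha$-spread* if, for every subspace $F$, at most $2\dim F$ of them lie within distance $\alpha$ of $F$.

**Lemma 5 (isotropic position).** *Let $\mathcal Y$ be a union of $m$ disjoint $\alpha$-spread sets of size $k$. There is a contraction $Q$ on its span and a subset $\mathcal Y'$ of size at least $mk/2$ such that $\|Qv\|\ge\alpha/2$ on $\mathcal Y'$ and*

$$\sum_{v\in\mathcal Y'}n_vn_v^T\preceq24mI,\qquad n_v=Qv/\|Qv\| .$$

*Proof.* Brouwer's theorem on $\{I\preceq A\preceq(1+k/\alpha^2)I\}$ gives a solution of

$$A=I+\frac1{8m}\sum_{v\in\mathcal Y}\frac{vv^T}{v^TA^{-1}v+\alpha^2}.$$

Multiplying by $A^{-1}$ gives $\operatorname{tr}(I-A^{-1})\le k/8$. So at most $k/4$ eigenvalues of $A$ exceed 2. At least half of each spread set is farther than $\alpha$ from their eigenspace, and these points have $v^TA^{-1}v\ge\alpha^2/2$. Take $Q=A^{-1/2}$ and multiply the equation by $Q$ on both sides. ∎

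**Proposition 1.** *Let $\alpha$ be below a universal constant and let $1\le m\le1/\alpha$. Let $\mathcal Y$ be a union of $m$ disjoint $\alpha$-spread sets of size $k\ge1$, with all mutual $d$-distances at least $\alpha$. Then*

$$L\big(\mathcal Y,\alpha^C/\sqrt k\big)\ge ck\Big(1+\frac{\log m}{\log\log(1/\alpha)}\Big).$$

*Proof.* Apply Lemma 5. By (2), between $ck$ and $k$ of the vectors $n_v$ form a Riesz family. Signed sums of its dual basis realize all sign patterns, with margin $1/(2\sqrt k)$ after normalization. By (6), this gives the term $ck$. We may now assume that $m\ge4$.

For $v\in\mathcal Y'$, let $z_v$ be the normalization of $(Qv,\alpha^{42}v)$. By (6), it suffices to build a tree on these points. They satisfy

$$d\big(z_v,(n_v,0)\big)\le\alpha^{40},\qquad d(z_v,z_{v'})\ge\alpha^{44}\quad(v\ne v').$$

Define radii by $r_J=\alpha^{44}$ and $r_{j+1}=r_j^{1.1}$, with $J$ maximal subject to $r_0\le r_*$. Then $r_{J-1}=\alpha^{40}$, $r_0\ge c$ and $1\le J\le C\log\log(1/\alpha)$.

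While some $d$-ball of radius $r_0$ contains $\lceil\sqrt m\rceil$ remaining points, remove a group of exactly that many from it. Either at least $mk/4$ points remain, or at least $mk/4$ are removed.

**Many points remain.** We use Lemma 3 with $T=I$, in dimension at most $2mk$. Let $A_s$ be the sum of $n_vn_v^T$ over the remaining $s$-hits. Split pairs of points according to whether their distance exceeds $r_0$. For $m^{-1/2}\le s\le1$, inequality (7) and Lemma 5 give

$$\mathbb E\operatorname{tr}A_s\ge\frac{smk}{12},\qquad\mathbb E\operatorname{tr}A_s^2\le\frac{24s^2m^2k}{r_0}+sm^{3/2}k\le Cs^2m^2k .$$

Among the hits, greedily choose vectors $n_v$ at distance at least $1/2$ from the span of those already chosen. Their Gram–Schmidt vectors show that there are at most $q(s)$ of them. The vector $n_v$ of every hit lies within $1/2$ of their span. Taking the trace on that span gives

$$\tfrac34\operatorname{tr}A_s\le\sqrt{q(s)\operatorname{tr}A_s^2}.$$

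By Cauchy–Schwarz, $\mathbb Eq(s)\ge ck$. Lemma 3 with $h=\lfloor\log_2\sqrt m\rfloor$ gives depth $ck\log m$ at the required margin.

**Many points are removed.** Organize each removed group into a tree. Level $J$ is the group itself. For $1\le j<J$, level $j$ is a maximal $r_j$-separated subset of level $j+1$, and each point of level $j+1$ receives a parent within distance $r_j$ (itself, if it belongs to level $j$). Level 0 is the center of the ball.

Let $K_j(v)$ be the number of children of the level-$j$ ancestor of $z_v$. These children are $r_j^{1.1}$-separated. By the triangle inequality, they lie within $4r_j$ of $(n_v,0)$.

Within a group, $\sum_v\prod_{j<J}K_j(v)^{-1}=1$. By Jensen's inequality, the average of $\sum_j\log K_j(v)$ is at least $\frac12\log m$. So for some $j$,

$$\sum_v\log K_j(v)\ge cmk\log m/J .$$

By (2) and Lemma 5, some Riesz family of the vectors $(n_v,0)$ carries at least $ck\log m/J$ of this sum. It has at most $mk$ members, and $K_j(v)\le m$. Lemma 4 with $r=r_j$ completes the proof. ∎

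### A.4 Proof of Theorem 2

Call a sequence of unit vectors *$\eta$-independent* if, for every $j$,

$$\min_a\Big\{\Big\|v_j-\sum_{i<j}a_iv_i\Big\|^2+\eta^8\|a\|^2\Big\}\ge\eta^2. \tag{9}$$

The minimum equals $v_j^T(I+\eta^{-8}\sum_{i<j}v_iv_i^T)^{-1}v_j$.

**Lemma 6.** *If $\eta<1/8$, an $\eta$-independent sequence is $\eta^3$-spread.*

*Proof.* Each lifted vector $(v_j,\eta^4e_j)$ is at distance at least $\eta$ from the span of the earlier ones. So any $2p$ of them span volume at least $\eta^{2p}$.

Suppose that $2p$ of the $v_j$ lie within $\eta^3$ of a subspace of dimension $p\ge1$. Each of their lifts is a vector of norm at most one in that subspace, plus a remainder of norm at most $2\eta^3$. Expanding the exterior product bounds the volume by $4^p(2\eta^3)^p<\eta^{2p}$, a contradiction. The case $p=0$ is trivial. ∎

Write $\iota=\iota(\kappa)$. Replacing $\mathcal X$ by a countable dense subset leaves the cells unchanged and does not increase $L$. All choices below can then be made measurably, by taking the first admissible element.

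**Lemma 7 (one refinement).** *There are universal $c_0,R_*>0$ such that the following holds in the setting of Theorem 2. Let $R_*\le R\le1/\kappa$, $\alpha=R^{-c_0}$ and $b\le2D$. If $\nu$ is supported on $\mathcal C(a,T,R,b)$, then there are $a',T'$ with*

$$\nu\big(\mathcal C(a',T',\alpha R,b+\alpha D)\big)\ge\exp(-CL\iota^2-4\alpha D).$$

*Proof.* Put $c_0=1/(C_1+1)$, so that $1/(\alpha R)=\alpha^{C_1}$. The constant $C_1$ is chosen larger than all the fixed exponents below, none of which depends on it. Then $R_*$ is chosen to make $\alpha$ small. Write $\xi=T^{-1}(\theta-a)$ and

$$\mathcal Z=\big\{\pm x/\|T^*x\|:\ x\in\mathcal X,\ \|T^*x\|>\alpha R\kappa\sqrt D\big\}.$$

By (6),

$$L\big(T^*\mathcal Z,\alpha^{C_1}/\sqrt D\big)\le L\big(\mathcal Z,\alpha^{C_1}/\sqrt D\big)\le L. \tag{10}$$

Call $z\in\mathcal Z$ *active* for $\theta$ if $|\langle\theta,z\rangle|<\alpha^{C_1}$. A covariate that does not give an active point already satisfies the cell inequality with $\alpha R$ in place of $R$. We must shrink $\|T^*z\|$ by the factor $\alpha$ at the active points.

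**Step 1: identifying the directions.** Put $\eta=\alpha/2$ and $r=\alpha^{40}$. Fix a maximal subset $\mathcal N$ of the unit vectors $T^*\mathcal Z$ with mutual $d$-distances at least $r$. Assign to each $z$ a representative in $\mathcal N$ within norm distance $2r$ of $T^*z$ or of $-T^*z$.

An $\eta^3$-independent sequence in $\mathcal N$ is $r$-spread. If its length is at most $D$, then Proposition 1 and (10) bound its length by $CL$. Since $D\ge C_0(1+L)$, for large $C_0$ no longer sequence exists.

Let $I_1$ be a longest such sequence, $I_2$ a longest one among the remaining points, and so on. The lengths $k_m=|I_m|$ are nonincreasing. Apply Proposition 1, with parameter $r$, to $k_m$ points from each of the first $m$ layers. Together with (10), it gives

$$k_m\le CL,\qquad k_m\log(2m)\le CL\iota\qquad\text{for }m\le m_*:=\lfloor1/\alpha\rfloor. \tag{11}$$

Since $I_m$ cannot be extended, every point of $\mathcal N$ outside the first $m$ layers lies within $\eta^3$ of $\operatorname{span}I_m$.

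For each $\theta$, consider the representatives of its active points that lie in the first $m_*$ layers. Let $\mathcal B(\theta)$ be a maximal $\eta$-independent sequence among them. By Lemma 6, it has at most $2k_m$ elements outside the first $m$ layers. In particular, its size is at most $3k_1\le D$.

We count the possible sets $\mathcal B(\theta)$. There are at most $2^{k_1}$ choices within $I_1$. Divide the other layers into $O(\iota)$ consecutive groups $(m,m']$, with $m'=\min\{2m^2,m_*\}$. Such a group has at most $m'k_m$ points, of which at most $2k_m$ are chosen. By (11), it contributes at most $e^{CL\iota}$ choices.

We may therefore condition $\nu$ on an event of probability at least $e^{-CL\iota^2}$ on which $\mathcal B(\theta)$ is a fixed set $\{c_1,\dots,c_k\}$.

**Step 2: bounding the covariance.** Maximize

$$\log\mathbb Ee^{\langle h,\xi\rangle}-\|h\|^2/(2\alpha)$$

over $h\in H$. A maximizer exists because $\xi$ is bounded and the first term is weakly sequentially continuous. Replace $\nu$ by its exponential tilt in the direction $h$, and denote the new means by $\bar\xi$ and $\bar\theta$. The first- and second-order conditions give

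$$h=\alpha\bar\xi,\qquad\operatorname{Cov}(\xi)\preceq I/\alpha .$$

Since $\|\xi\|^2\le2D$, the density of the tilt is at most $e^{4\alpha D}$. Undoing the tilt will therefore cost a factor of at most $e^{4\alpha D}$ in probability.

**Step 3: identifying the offsets.** Let $o_i=\langle\xi-\bar\xi,c_i\rangle$ and $O_i=\lfloor o_i/\alpha^5\rfloor$. We claim that the Shannon entropies satisfy

$$\sum_{i\le k}\mathsf H(O_i)\le CL\iota. \tag{12}$$

Let $F_i$ be the set of values of $O_i$ with probability at least $\alpha^{22}$. Write $p_l=\mathbb P(O_i=l)$. The variance bound gives $\sum_lp_l(1+l^2)\le C\alpha^{-11}$, so $\sum_l\sqrt{p_l}\le C\alpha^{-11/2}$ by Cauchy–Schwarz. Since $p\log(1/p)\le4p^{3/4}$, the values outside $F_i$ contribute at most $C$ to the entropy. Hence

$$\mathsf H(O_i)\le C+\log(1+|F_i|).$$

We will show that for each integer $h\ge2$,

$$\#\{i:|F_i|\ge2^h\}\le CL/h. \tag{13}$$

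Summing over $h\le22\log_2(1/\alpha)$ and using $k\le CL$ then gives (12).

The vectors $c_i$ counted in (13) are $\eta^3$-spread. By Lemma 5 with $m=1$ and by (2), a subset $S$ containing a constant fraction of them satisfies $\|\sum_{i\in S}a_ic_i\|\ge\eta^3\|a\|/4$. Its dual basis therefore satisfies $\|\sum_ja_jc_j^*\|\le4\eta^{-3}\|a\|$.

Draw $N=\lceil\alpha^{-23}\rceil$ independent samples $\theta^l$ from $\nu$, and superpose them:

$$\phi=\bar\theta+\sum_{l\le N}(\theta^l-\bar\theta).$$

For each $i\in S$ and each $l$, choose $z_i^l\in\mathcal Z$, as a function of $\theta^l$, that is active for $\theta^l$ and has $\|T^*z_i^l-c_i\|\le2r$. Then

$$\langle\phi,z_i^l\rangle=\Big(\sum_{l'}o_i^{l'}\Big)-o_i^l+\langle\theta^l,z_i^l\rangle+\sum_{l'\ne l}\langle\xi^{l'}-\bar\xi,\ T^*z_i^l-c_i\rangle. \tag{14}$$

The third term is at most $\alpha^{C_1}$ in absolute value. By independence, the last term has mean square at most $4Nr^2/\alpha$. The sum of the first two terms has mean square at most $N/\alpha$. Also $\mathbb E\|\phi\|^2\le(N+1)D$.

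For each $i$, Chebyshev's inequality and a union bound show that all of the following hold with probability at least $1/2$:

- every value in $F_i$ occurs among the samples (this fails with probability at most $\alpha^{-22}e^{-1/\alpha}$);
- for all $l$, the last two terms of (14) total at most $\alpha^5/4$ in absolute value;
- $|\langle\phi,z_i^l\rangle|\le\alpha^{-24}$ for all $l$, and $\|\phi\|\le\alpha^{-24}\sqrt D$.

Fix samples for which this holds for at least half of $S$. For each such $i$, choose $2^{h-1}$ values in $F_i$ of the same parity, and one sample for each. By (14), the values of $\phi$ at the corresponding points $z_i^l$ are $\alpha^5/2$-separated.

Apply Lemma 2 with the vector $\alpha^{24}\phi$, with $f_j=Tc_j^*$ and with $\Delta=\alpha^{29}/2$. Its second hypothesis holds because $8r\eta^{-3}\le\Delta/16$. Its third holds with the bound $C\alpha^{-3}\sqrt D$. We obtain a tree over $\mathcal Z$ of depth $c|S|h$ and margin at least $\alpha^{33}/\sqrt D$. Now (10) gives (13).

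By (12) and subadditivity of entropy, some value of $(O_1,\dots,O_k)$ has probability at least $e^{-CL\iota}$. Condition on it.

**Step 4: the remaining directions.** Let $P$ be the orthogonal projection onto $\operatorname{span}I_{m_*}$. The ball of radius $\sqrt{2D}$ in this space is covered by $(C/\alpha^5)^{k_{m_*}}$ sets of diameter $\alpha^5\sqrt D$. By (11), this number is at most $e^{CL\iota}$. Condition on $P\xi$ lying in the most likely set.

**Step 5: the new cell.** Put $E=\eta^{-8}(P+\sum_ic_ic_i^T)$, and fix one surviving value $\xi^*$. Every surviving $\xi$ satisfies

$$\|E^{1/2}(\xi-\xi^*)\|^2\le\eta^{-8}\alpha^{10}(D+k)\le\alpha D .$$

Let $\xi_0$ minimize the quadratic $u\mapsto\|u\|^2+\|E^{1/2}(u-\xi^*)\|^2$. Completing the square gives $\|(I+E)^{1/2}(\xi-\xi_0)\|^2\le b+\alpha D$. So we take

$$a'=a+T\xi_0,\qquad T'=T(I+E)^{-1/2}.$$

Let $z$ be active, with representative $v$. If $v$ lies in the first $m_*$ layers, then $v^T(I+E)^{-1}v\le\eta^2$, by (9) and the maximality of $\mathcal B(\theta)$. Otherwise $v$ is within $\eta^3$ of the range of $P$, and the same quantity is at most $\eta^6+\eta^8\le\eta^2$. In both cases

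$$\|T'^*z\|\le\eta+2r\le\alpha=\alpha\|T^*z\| .$$

For all other covariates, $\|T'^*x\|\le\|T^*x\|$ suffices. Every surviving $\theta$ thus lies in the new cell. Multiplying the probability costs of Steps 1–4 proves the lemma. ∎

To prove Theorem 2, start from the cell $\mathcal C(0,I,1/\kappa,D)$, which is the whole ball. While $R\ge R_*$, apply Lemma 7 and condition on the new cell. Each step replaces $R$ by $R^{1-c_0}$, so there are $O(\iota)$ steps.

Read backwards from the last step, the values of $\alpha$ decay doubly exponentially. For large $R_*$ their sum is at most one. Hence $b\le2D$ throughout, and the final cell has $\nu$-measure at least $\exp(-CL\iota^3-4D)$. ∎

### A.5 Proof of Theorem 4

Fix $j\ge2$ with $\mu_j>0$. By approximation, we may assume that $P$ has finite support. We first find points $x_1,\dots,x_k\in\mathcal X$ and $\sigma>0$ with

$$\max\{2,cj\}\le k\le j,\qquad\Big\|\sum_ia_ix_i\Big\|\ge\sigma\|a\|,\qquad\sigma^2\ge cj\mu_j .$$

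Choose a contraction $Q$ such that $\int Qx(Qx)^TdP$ is $\mu_j$ times a projection of rank $j$. Discard the points with $\|Qx\|^2<j\mu_j/2$. Apply (2) to the directions of the remaining $Qx$, with weights $P(\{x\})\|Qx\|^2/\mu_j$, which total at least $j/2$. This gives the required points, unless it selects only one. In that case $j\le C$, and we take instead two points with $d(x_1,x_2)^2\ge\mu_2$. They exist because $\int d(x_1,x)^2dP\ge1-\mu_1\ge\mu_2$.

Any $k'\le k$ of these points realize all sign patterns with margin $\sigma/\sqrt{k'}$. Since also $L(\mathcal X,\kappa)\ge1$, we obtain

$$L(\mathcal X,\kappa)\ge cj\min\{1,\mu_j/\kappa^2\}.$$

This proves the claim when $\mu_j/\kappa^2$ is below any fixed constant.

Otherwise, let $r\le r_*$ and let $x_i^*$ be the dual basis. Define

$$Tx=\big((\langle x_i^*,x\rangle)_{i\le k},\ rx\big).$$

Then $\|T\|\le2/\sigma$, and $\|Tx\|\ge r$ on $\mathcal X$. Also $d(Tx_i,(e_i,0))\le r$.

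The continuous function $x\mapsto d(Tx,Tx_i)$ vanishes at $x_i$ and exceeds $1/2$ at the other chosen points. By connectedness, it takes each value $lr^{1.1}$ with $1\le l\le\lfloor r^{-0.1}\rfloor$. Points attaining these values form a cluster as in Lemma 4, with center $(e_i,0)$. That lemma and (6) give

$$L\big(\mathcal X,\ r^C\sigma/\sqrt k\big)\ge ck\log(1/r).$$

Choose $r$ so that the margin equals $\kappa$. Since $\sigma^2/k\ge c\mu_j$ and $\mu_j/\kappa^2$ is large, we have $r\le r_*$ and $\log(1/r)\ge c\log(1+\mu_j/\kappa^2)$. ∎

## B Extended related work

**Iterated-logarithmic radii and information gain.** Lattimore and Szepesvári (2017) and Tirinzoni et al. (2020) state radii with a $\log\log n$ dependence in finite-armed problems. Sharp rates for the information gain of standard kernels, including the squared exponential, are given by Janz et al. (2026). The new part of the first example in Section 5.2 is the matching lower bound on the radius.

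**Online learning.** Bounding a mistake count by a log-determinant goes back to the second-order Perceptron (Cesa-Bianchi et al., 2005). For Rademacher noise, $\mathbb EZ_n^2$ is an offset sequential complexity, which links it to regret under the square loss (Rakhlin and Sridharan, 2014; Chen et al., 2026). The sequential fat-shattering dimension used in that theory allows a different threshold at each node. It is already logarithmic in the scale for a single covariate, so it cannot detect the difference studied here. In our trees every threshold is zero.

**Sources of the tools.** Gaussian mixing for self-normalized processes follows de la Peña et al. (2004), and the finite-variance supermartingale follows Delyon (2009). The experts in Lemma 1 are those of Ben-David et al. (2009). Lemma 5 is a regularized form of the transform of Forster (2002). The choice of a densest ball and the second-moment count in Lemma 4 adapt Frostman's condition and the energy proof of Marstrand's projection theorem (see Mattila, 1995). The dichotomy between a low-dimensional subspace and few exceptional directions is in the spirit of Beck (1983). Reducing a covariance by an exponential tilt is related to the decompositions of Eldan (2020).

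## C Limitations of our work

Theorem 1 leaves a factor of $\iota^3$ between its bounds. One factor comes from choosing a scale in Proposition 1, one from the groups of layers in Lemma 7, and one from iterating that lemma.

The universal constants are very large, so the results describe rates and are not intended for numerical calibration. Using them also requires a bound on the Littlestone dimension of $\mathcal X$, whereas a log-determinant can be computed from the observed design.

Finally, the lower bound assumes $\rho\ge1$ and concerns ridge ellipsoids under the worst adaptive policy. A particular policy may admit a smaller radius, and we make no claim about other estimators.
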